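\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathbb C}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\bigO}{\mathcal O}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}

\title{A determinant approach to the Gauss-Newton Jacobian\\ at generic zero-group-velocity points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-group-velocity (ZGV) points are critical points on the eigencurves of a parameter-dependent quadratic eigenvalue problem. Plestenjak, Kiefer, and Gravenkamp locate them with the help of Sylvester equations and refine them by a Gauss-Newton method. They prove that the Jacobian of this method has full rank at a generic ZGV point, where the frequency is a simple eigenvalue and the wavenumber is a double one. Their proof rests on a theorem about left and right Jordan chains. We replace this machinery by an elementary estimate: locally, the residual bounds both the characteristic polynomial and its derivative. The rank statement then reduces to a triangular $2\times2$ system. We deduce local quadratic convergence at such points and also give a short derivation of the $\bigO(n^3)$ Sylvester step, assuming only that the shifted system is nonsingular.
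\end{abstract}

\section{Introduction}

Discretized models of elastic waveguides lead to quadratic eigenvalue problems (QEP)
\begin{equation}\label{eq:W}
 W(k,\omega)u:=\big((\iu k)^2L_2+\iu kL_1+L_0+\omega^2M\big)u=0
\end{equation}
with $n\times n$ matrices $L_0,L_1,L_2,M$, wavenumber $k$, and angular frequency $\omega$. A point $(k_*,\omega_*)$ on an eigencurve $\omega(k)$ is a \emph{zero-group-velocity (ZGV) point} if $\omega'(k_*)=0$. As in \cite{PKG}, the definition includes the requirement that $\omega_*$ is a simple eigenvalue of $W(k_*,\omega)$. We call the point \emph{generic} if $k_*$ has algebraic multiplicity exactly two as an eigenvalue of $W(k,\omega_*)$. The matrices may be complex, and no symmetry is assumed.

Kiefer et al.\ \cite{KPGP} approximate ZGV points by the method of fixed relative distance (MFRD) of Jarlebring, Kvaal, and Michiels \cite{JKM}. Plestenjak, Kiefer, and Gravenkamp \cite{PKG} extend this approach to large matrices on the basis of two results. First, building on \cite{MP}, they solve the shifted linear systems of the MFRD in $\bigO(n^3)$ operations \cite[Sec.~4]{PKG}. Second, they refine the approximations by a Gauss-Newton method and prove that its Jacobian has full rank at a generic ZGV point \cite[Lem.~A.2]{PKG}. A Gauss-Newton method for linear bivariate pencils is analyzed in \cite[Sec.~5]{Ple}.

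The rank theorem is the deeper of the two results and is our main subject. The proof in \cite{PKG} turns a null vector of the Jacobian into a left and a right Jordan chain. It then excludes these by a nonvanishing result from the spectral theory of holomorphic matrix functions \cite[Thm.~1.6.5]{MM}. We show that neither the chains nor that result are needed. Along a null vector of the Jacobian, the residual vanishes to second order. By the Leibniz formula, so do the characteristic polynomial and its derivative with respect to the wavenumber, and this forces the vector to be zero.

Describing a double eigenvalue by a scalar function and its derivative is a classical idea. It underlies, for instance, the implicit determinant method of Spence and Poulton \cite{SP} and its extension to Jordan blocks by Akinola, Freitag, and Spence \cite{AFS}. What we add is the residual estimate that carries this description over to the overdetermined system of \cite{PKG}. For the Sylvester step we claim no new idea: we write the elimination from \cite{PKG} as a single congruence, so that both results are proved here.

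Section~\ref{sec:theory} expresses the assumptions through the characteristic polynomial. Sections~\ref{sec:aux} and~\ref{sec:structure} concern only the Sylvester step. The new proof is in Subsection~\ref{sub:rank} and depends only on Section~\ref{sec:theory}. Quadratic convergence follows in Subsection~\ref{sub:conv}. Section~\ref{sec:gen} contains a converse and an extension to holomorphic problems, and Section~\ref{sec:concl} concludes the paper.

\section{Theory on ZGV points}\label{sec:theory}

Put $\lambda=\iu k$, $\mu=\omega^2$, and
\[
 L(\lambda)=\lambda^2L_2+\lambda L_1+L_0,\qquad
 P(\lambda,\mu)=L(\lambda)+\mu M,\qquad
 f(\lambda,\mu)=\det P(\lambda,\mu).
\]
Subscripts $\lambda$ and $\mu$ denote partial derivatives, and $\|\cdot\|$ is the Euclidean norm.

At a ZGV point, simplicity of $\omega_*$ gives $f_\mu\ne0$. Differentiating $f(\iu k,\omega(k)^2)=0$ and using $\omega'(k_*)=0$ gives $f_\lambda=0$. Hence
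\begin{equation}\label{eq:zgv}
 f=f_\lambda=0,\qquad f_\mu\ne0\qquad\text{at }(\lambda_*,\mu_*)=(\iu k_*,\omega_*^2),
\end{equation}
and the point is generic exactly when $f_{\lambda\lambda}(\lambda_*,\mu_*)\ne0$.

For $x=(u,y,\lambda,\mu)\in\CC^{2n+2}$ we define the \emph{residual}
\[
 R(x)=\begin{bmatrix}P(\lambda,\mu)u\\ P(\lambda,\mu)^\T y\\ y^\T P_\lambda(\lambda,\mu)u\end{bmatrix}.
\]

\begin{lemma}\label{lem:basic}
At a ZGV point, $P(\lambda_*,\mu_*)$ has rank $n-1$. If $u_*$ and $y_*$ span the kernels of this matrix and of its transpose, then $x_*=(u_*,y_*,\lambda_*,\mu_*)$ satisfies $R(x_*)=0$.
\end{lemma}

\begin{proof}
By Jacobi's formula, $\tr(\adj(P)P_\mu)=f_\mu\ne0$. Thus the singular matrix $P$ has a nonzero adjugate, and its rank is $n-1$. From $P\adj(P)=\adj(P)P=0$ we get $\adj(P)=c\,u_*y_*^\T$ with $c\ne0$. Therefore $0=f_\lambda=\tr(\adj(P)P_\lambda)=c\,y_*^\T P_\lambda u_*$.
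\end{proof}

In particular, the assumption in \cite[Lem.~A.2]{PKG} that the geometric multiplicity is one holds automatically.

\section{Auxiliary results}\label{sec:aux}

\subsection{Sylvester equation}

Let $\vecop(X)$ be the vector of the stacked columns of $X$. For $n\times n$ matrices,
\begin{equation}\label{eq:vec}
 (A\otimes B)\vecop(X)=\vecop(BXA^\T),
\end{equation}
so a product with $A\otimes B$ costs $\bigO(n^3)$ operations. A uniquely solvable $n\times n$ Sylvester equation $AX-XB=E$ can be solved in $\bigO(n^3)$ operations by the Bartels-Stewart algorithm \cite{BS}. As usual, a Schur decomposition is counted as $\bigO(n^3)$.

\subsection{Method of fixed relative distance}

For a fixed $\rho=1+\delta$, the MFRD looks for pairs $(\lambda,\mu)$ such that both $P(\lambda,\mu)$ and $P(\rho\lambda,\mu)$ are singular. Define
\[
 C(\lambda)=\lambda^2C_2+\lambda C_1+C_0=\begin{bmatrix}\lambda^2&-\lambda\\-\lambda&1\end{bmatrix},\qquad
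 \mathbf p_i=\begin{bmatrix}C_i\\L_i\\\rho^iL_i\end{bmatrix},\qquad
 \mathbf m=\begin{bmatrix}0\\M\\M\end{bmatrix}.
\]
The method uses the $2n^2\times2n^2$ operator determinants
\[
 \Delta_0=|\mathbf p_2\ \ \mathbf p_1\ \ \mathbf m|_\otimes,\qquad
 \Delta_1=-|\mathbf p_2\ \ \mathbf p_0\ \ \mathbf m|_\otimes,\qquad
 \Delta_M=-|\mathbf p_2\ \ \mathbf p_1\ \ \mathbf p_0|_\otimes .
\]
These are $3\times3$ determinants in which entries are multiplied by the Kronecker product, in the order of the rows. Eigenvalues of $\Delta_1z=\lambda\Delta_0z$ near a target $\sigma$ are found by repeatedly solving
\begin{equation}\label{eq:shift}
 (\Delta_1-\sigma\Delta_0)z=\Delta_0v,
\end{equation}
and $\mu$ is then obtained as $z^\He\Delta_Mz/z^\He\Delta_0z$ from an eigenvector $z$.

\section{Exploiting the structure}\label{sec:structure}

Each of $\Delta_0,\Delta_1,\Delta_M$ is a sum of at most six Kronecker products of one $2\times2$ and two $n\times n$ matrices. By \eqref{eq:vec}, it can be applied to a vector in $\bigO(n^3)$ operations. This covers the right-hand side of \eqref{eq:shift} and the quotient for $\mu$. It remains to solve the system. We split vectors of length $2n^2$ into halves, indexed by $1$ and $2$.

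\begin{theorem}\label{thm:sylv}
Let $\Delta_1-\sigma\Delta_0$ be nonsingular, and put $r=\Delta_0v$ and $\vecop(E)=r_1+\sigma r_2$. Then $M$ is nonsingular, and the solution of \eqref{eq:shift} is $z_1=\vecop(Z)$, $z_2=v_1+\sigma z_1$, where $Z$ is the unique solution of
\begin{equation}\label{eq:sylv}
 M^{-1}L(\rho\sigma)\,Z-Z\,\big(M^{-1}L(\sigma)\big)^\T=M^{-1}EM^{-\T}.
\end{equation}
Hence \eqref{eq:shift} can be solved in $\bigO(n^3)$ operations.
\end{theorem}

\begin{proof}
Let $G(\sigma)=L(\sigma)\otimes M-M\otimes L(\rho\sigma)=\sigma^2G_2+\sigma G_1+G_0$. Expansion along the first row gives $\Delta_0=C_2\otimes G_1-C_1\otimes G_2$ and $\Delta_1=C_0\otimes G_2-C_2\otimes G_0$. Therefore $r_2=G_2v_1$ and
\[
 \Delta_1-\sigma\Delta_0=C(\sigma)\otimes G_2-C_2\otimes G(\sigma)
 =\begin{bmatrix}I&-\sigma I\\0&I\end{bmatrix}
  \begin{bmatrix}-G(\sigma)&0\\0&G_2\end{bmatrix}
  \begin{bmatrix}I&0\\-\sigma I&I\end{bmatrix}.
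\]
So $G(\sigma)$ and $G_2$ are nonsingular. The same holds for $M$, because $Mq=0$ implies $G(\sigma)(q\otimes q)=0$. The system decouples into $z_2-\sigma z_1=v_1$ and $-G(\sigma)z_1=r_1+\sigma r_2$. By \eqref{eq:vec}, the last equation is equivalent to \eqref{eq:sylv}.
\end{proof}

\section{Quadratic convergence of the Gauss-Newton method}

The refinement in \cite{PKG} is the iteration
\begin{equation}\label{eq:GN}
 x_{j+1}=x_j-J_F(x_j)^\dagger F(x_j),\qquad
 F(x)=\begin{bmatrix}R(x)\\(u^\He u-1)/2\\(y^\He y-1)/2\end{bmatrix},
\end{equation}
where $\dagger$ denotes the pseudoinverse. The Jacobian $J_F(x)$ is the case $a=u$, $b=y$ of the $(2n+3)\times(2n+2)$ matrix
\[
 J_{a,b}(x)=\begin{bmatrix}
 P&0&P_\lambda u&Mu\\
 0&P^\T&P_\lambda^\T y&M^\T y\\
 y^\T P_\lambda&u^\T P_\lambda^\T&2y^\T L_2u&0\\
 a^\He&0&0&0\\
 0&b^\He&0&0
 \end{bmatrix}.
\]
The first three block rows form the derivative $R'(x)$.

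\subsection{Rank of the Jacobian}\label{sub:rank}

If $R(x)=0$ with $u,y\ne0$, then $\lambda$ is a multiple root of $f(\cdot,\mu)$; compare \cite[Lem.~2.1]{PKG}. We prove a quantitative form of this fact.

\begin{lemma}\label{lem:res}
Near any point $x_*=(u_*,y_*,\lambda_*,\mu_*)$ with $u_*\ne0$ and $y_*\ne0$,
\[
 |f(\lambda,\mu)|+|f_\lambda(\lambda,\mu)|=\bigO(\|R(x)\|).
\]
\end{lemma}

\begin{proof}
Complete $u_*$ and $y_*$ to nonsingular matrices $[u_*\ \,U]$ and $[y_*\ \,Y]$, and put
\[
 B(x)=[y\ \ Y]^\T P(\lambda,\mu)\,[u\ \ U].
\]
Then $\det B=\gamma f$, where $\gamma$ depends only on $u,y$ and is bounded away from zero near $x_*$. The first row and the first column of $B$ are $\bigO(\|R\|)$, and so is $\partial_\lambda b_{11}=y^\T P_\lambda u$. Each term in the Leibniz formula for $\det B$ contains either $b_{11}$ or two factors $b_{1j}$ and $b_{i1}$ with $i,j>1$. In both cases the term is $\bigO(\|R\|)$, and by the product rule so is its $\lambda$-derivative.
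\end{proof}

\begin{theorem}\label{thm:main}
Let $x_*$ be as in Lemma~\ref{lem:basic} for a generic ZGV point. If $a^\He u_*\ne0$ and $b^\He y_*\ne0$, then $J_{a,b}(x_*)$ has full column rank. In particular, $J_F(x_*)$ has full column rank.
\end{theorem}

\begin{proof}
Let $h=(s,t,\alpha,\beta)$ be in the kernel. Since $R(x_*)=0$ and $R'(x_*)h=0$, we have $R(x_*+\varepsilon h)=\bigO(\varepsilon^2)$ as $\varepsilon\to0$. By Lemma~\ref{lem:res}, $f$ and $f_\lambda$ are $\bigO(\varepsilon^2)$ at $(\lambda_*+\varepsilon\alpha,\mu_*+\varepsilon\beta)$. Their linear terms in $\varepsilon$ therefore vanish, which by \eqref{eq:zgv} means
\[
 \begin{bmatrix}0&f_\mu\\ f_{\lambda\lambda}&f_{\lambda\mu}\end{bmatrix}
 \begin{bmatrix}\alpha\\ \beta\end{bmatrix}=0 .
\]
As $f_\mu f_{\lambda\lambda}\ne0$, we get $\alpha=\beta=0$. Now $Ps=0$ and $P^\T t=0$, so $s$ and $t$ are multiples of $u_*$ and $y_*$. Finally, $a^\He s=b^\He t=0$ gives $s=t=0$.
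\end{proof}

This is \cite[Lem.~A.2]{PKG}, where $\overline y_*$ is called the left eigenvector.

\subsection{Convergence of the iteration}\label{sub:conv}

The map $F$ is not holomorphic, and its zeros are not isolated. For this issue, \cite{PKG} refers to Lu and Su \cite{LS}. To be self-contained, we give the usual Gauss-Newton estimate, measured from the nearest solution. Take $\|u_*\|=\|y_*\|=1$ and let
\[
 \mathcal S=\{(\xi u_*,\zeta y_*,\lambda_*,\mu_*):|\xi|=|\zeta|=1\}.
\]

\begin{corollary}\label{cor:conv}
At a generic ZGV point, the iteration \eqref{eq:GN} converges quadratically to a point of $\mathcal S$ whenever $x_0$ is close enough to $\mathcal S$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and compactness of $\mathcal S$, the matrix $J_F$ has full column rank and a bounded pseudoinverse near $\mathcal S$. Let $\hat x=(\hat u,\hat y,\lambda_*,\mu_*)\in\mathcal S$ be nearest to $x$, and let $d=\|x-\hat x\|$. By the choice of the phase, $u^\He\hat u$ is real, so
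\[
 (u^\He u-1)/2=u^\He(u-\hat u)-\|u-\hat u\|^2/2,
\]
and likewise for $y$. Together with Taylor's formula for $R$, this gives $F(x)=J_F(x)(x-\hat x)+\bigO(d^2)$. Hence, for a constant $K$, one step maps $x$ to within $Kd^2$ of $\hat x$.

Let $d_j$ be the distance from $x_j$ to $\mathcal S$. If $d_0$ is small enough, induction gives $d_{j+1}\le Kd_j^2\le d_j/2$ and $\|x_{j+1}-x_j\|\le2d_j$. Thus $x_j$ converges to some $x_\infty\in\mathcal S$, and
\[
 \|x_{j+1}-x_\infty\|\le4d_{j+1}\le4K\|x_j-x_\infty\|^2.\qedhere
\]
\end{proof}

\section{Possible generalizations}\label{sec:gen}

The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:res}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:conv} do not use the quadratic form of $P$. They hold for any holomorphic matrix function $P(\lambda,\mu)$ at a point that satisfies \eqref{eq:zgv} and $f_{\lambda\lambda}\ne0$, with $R'(x)$ as the first three block rows of $J_{a,b}(x)$. This supplies the local convergence theory for the polynomial and holomorphic extensions suggested in \cite[Sec.~8]{PKG}.

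The condition on the multiplicity, on the other hand, cannot be dropped.

\begin{proposition}
Let $x_*$ be as in Lemma~\ref{lem:basic} for a ZGV point with $f_{\lambda\lambda}=0$, and let $a^\He u_*\ne0$ and $b^\He y_*\ne0$. Then $J_{a,b}(x_*)$ is rank deficient.
\end{proposition}

\begin{proof}
Scale $a$ and $b$ so that $a^\He u_*=b^\He y_*=1$. By \eqref{eq:zgv}, the equation $f=0$ has a holomorphic solution $\mu(\lambda)$ with $\mu(\lambda_*)=\mu_*$ and $\mu'(\lambda_*)=0$. Near $\lambda_*$, the matrix $A(\lambda)=\adj P(\lambda,\mu(\lambda))$ has rank one and $c=a^\He A\overline b\ne0$. Put $u=A\overline b/c$ and $y=A^\T\overline a/c$, so that $A=c\,uy^\T$ and $a^\He u=b^\He y=1$. The curve $x(\lambda)=(u,y,\lambda,\mu(\lambda))$ passes through $x_*$, and Jacobi's formula gives $R(x(\lambda))=(0,0,f_\lambda/c)$. The derivative of this vector at $\lambda_*$ is $(0,0,f_{\lambda\lambda}/c)=0$. Hence $x'(\lambda_*)$ is a nonzero null vector of $J_{a,b}(x_*)$.
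\end{proof}

\section{Conclusion}\label{sec:concl}

At a ZGV point with a simple frequency, the Gauss-Newton Jacobian has full rank exactly when the wavenumber is a double eigenvalue, and in that case the method converges locally quadratically. The proof of full rank needs only the formulas of Leibniz and Jacobi for determinants, with no root vectors and no spectral theory of matrix functions.

\end{document}
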